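# Source Elimination and Green's Function Retrieval for Lossless Media with Buried, Time-Reversible Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Helmholtz equation at one frequency in a lossless medium, driven by random sources that may lie entirely inside the unknown medium. Waves leave through an absorbing boundary patch or radiate to infinity, and they are recorded wherever they leave. A recording session provides the covariance $\Sigma+T_cCT_c^*$. The source covariance $C$ is unknown and may be spatially correlated. We assume that it is time-reversible, meaning that its kernel is real.

We eliminate $C$ exactly. The result is a linear Sylvester equation for the boundary Green operator, with coefficients given by the data. Suppose that two sessions have nondegenerate sources on disjoint compact sets whose union has connected complement, and that $\Sigma$ is known or a multiple of the identity. Then the Green operator is the only compact solution. A third separated session allows an arbitrary unknown $\Sigma$ common to all sessions. In every dimension $d\ge2$, these data determine a bounded real coefficient that is known near the boundary. No equipartition, genericity, or smallness is required. For uncorrelated sources and $d\ge3$, the source strengths and $\Sigma$ are determined as well. One session suffices if its source is white to fourth order with a nondegenerate fourth cumulant and the background is Gaussian.

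For the absorbing-boundary model, we show that one covariance is insufficient even for uncorrelated sources. In that model, retrieval from separated sessions is Hölder stable under a priori bounds, and a convex estimator converges at a polynomial rate in the number of replicates.

**Keywords:** inverse problems; passive imaging; source elimination; reciprocity; Sylvester equation; calibration.

## 1 Introduction

### 1.1 The reduced equation

Let $\mathcal A(c)$ be a PDE operator and $M$ an observation map. Two operators act on the data space:
$$
D(c)=M\mathcal A(c)^{-1}M',\qquad K=T_cCT_c^*,\quad\text{where } T_c=M\mathcal A(c)^{-1}.
$$
The first is the response to controlled excitations at the receivers. The second is the covariance produced by a latent forcing with covariance $C$.

Khoramian [1], building on van Leeuwen and Yang [2], identifies $D(c)$ with an energy Gram matrix in a one-dimensional elliptic model. That paper stresses that the forcing Gram is a different object, so that its calibration protocol needs additional controlled experiments. It leaves open acquisition protocols in higher dimensions, global identifiability of $c$, and the separation of source and measurement covariances.

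We address these questions for waves. In a lossless medium, the two operators satisfy
$$
D(c)\,\overline K-K\,D(c)=2\operatorname{Im}K \tag{1.1}
$$
for every $C$ with a real kernel. Conjugates and imaginary parts refer to integral kernels. Equation (1.1) contains neither the position nor the correlation of the sources, and it is linear in $D(c)$. Our main result is that two such equations, from separated source regions, determine $D(c)$.

### 1.2 Earlier work and the new step

**Green's function retrieval.** Under equipartition, noise correlations are proportional to the imaginary part of the Green function [3, 4]. From that imaginary part at one frequency, Agaltsov, Hohage, and Novikov [5] prove local uniqueness of a real potential under spectral conditions. Helin, Lassas, Oksanen, and Saksala [6] use time-domain white noise that is active on the observation set. Li, Liu, and Ma [7] use an unbounded range of frequencies.

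**Closest fixed-frequency antecedents.** Hohage and Liu [8] determine an obstacle together with the strength of uncorrelated sources outside it. Müller and Hohage [9] determine a potential from covariances on two surfaces, under a structural assumption on the source covariance. Their key step is a nonlocal trace that removes the contribution of the unknown interior sources.

Here the unknown interior sources may be the only illumination, so they cannot be discarded. They may be correlated, and every wave may cross the unknown medium before it is recorded. We know of no earlier fixed-frequency uniqueness theorem in this situation. We pay for this generality by assuming that the medium is lossless.

**Borrowed ideas.** Several ingredients are classical.

| Ingredient | Origin | Role here |
|---|---|---|
| Unitarity and symmetry of the scattering operator | Scattering theory; see [5] for Green operators | Lemma 3.1 |
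| Emission phases are fixed by scattering phases | Watson [10]; related identities appear in thermoacoustics [11] and for time-delay matrices [12] | Equation (1.1) |
| Independence of fields radiated from separated sets | Scattering support [13] | Lemma 4.2 |
| Joint use of several covariances, or of fourth cumulants | Blind separation of finitely many sources [14, 15] | Theorems 4.3 and 4.5 |

The new step is to treat (1.1) as an equation for the unknown Green operator and to prove unique and stable solvability. The difference of two solutions gives a compact operator that commutes with both covariances. Its eigenvectors would have to be radiated from both source regions, which unique continuation forbids. A commutator estimate makes this argument quantitative.

### 1.3 Results and their scope

All results concern the lossless models of Section 2 and time-reversible sources.

- Theorem 3.2 eliminates the source covariance from a covariance misfit in closed form.
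- Theorem 4.3 and Corollary 4.4 give global uniqueness from separated, nondegenerate sessions. A competing model need not have separated sources.
- Theorem 4.5 replaces separation by a nondegenerate white fourth cumulant in a single session.
- Proposition 4.6 gives, in the absorbing-boundary model, an infinite-dimensional family of media that one covariance cannot distinguish.
- Theorem 5.1 proves Hölder stability in the absorbing-boundary model under a priori bounds.
- Theorem 6.1 bounds finite-replicate errors relative to the true Green operator in that model. For $d\ge3$ and finite-dimensional coefficient families, it also bounds errors relative to the true coefficient.

## 2 Setting and notation

### 2.1 Two lossless wave models

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded connected domain. Let $\Omega_0\Subset\Omega$ be nonempty and open, with $\Omega\setminus\overline{\Omega_0}$ connected. Fix a real $c_{\rm ref}\in L^\infty(\Omega)$. The set $\mathcal C$ consists of all real $c\in L^\infty(\Omega)$ equal to $c_{\rm ref}$ outside $\Omega_0$. In acoustics, $-c$ is the square of the local wavenumber.

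Define $\mathcal A(c):H^1(\Omega)\to H^1(\Omega)'$ by the symmetric bilinear form
$$
\langle\mathcal A(c)u,w\rangle=\int_\Omega(\nabla u\cdot\nabla w+cuw)-\int_{\partial\Omega}(Zu)\,w .
$$
We consider two choices of $Z$ and of the observation map $M:H^1(\Omega)\to Y:=L^2(\Gamma)$.

**(A) Absorbing patch.** The set $\Gamma\subset\partial\Omega$ is nonempty and relatively open, $\eta>0$, $Z=i\eta\mathbf 1_\Gamma$, and $Mu=\sqrt{2\eta}\,u|_\Gamma$. The patch may be arbitrarily small.

**(R) Radiation.** The domain is a ball, $\Gamma=\partial\Omega$, and $Z$ is the outgoing exterior Dirichlet-to-Neumann map for $\Delta+k^2$, with $k>0$. It multiplies spherical harmonics of degree $\ell$ by $z_\ell=O(1+\ell)$, where $\operatorname{Re}z_\ell\le0$ and $\operatorname{Im}z_\ell$ is positive and bounded. Set $Mu=(2\operatorname{Im}Z)^{1/2}u|_\Gamma$. This is the whole-space problem, with a known injective filter applied to the recorded trace.

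For an operator $X$, write $\overline Xf=\overline{X\bar f}$, $X^t=\overline X^{\,*}$, and $\operatorname{Im}X=(X-\overline X)/2i$. The map $M'$ is the bilinear transpose of $M$. Hermitian inner products $(\cdot,\cdot)$ are linear in the first argument. Unmarked norms of operators are operator norms.

In both models, $M$ is compact, has dense range, and satisfies $\overline M=M$. Moreover,
$$
\mathcal A(c)-\overline{\mathcal A(c)}=-iM'M. \tag{2.1}
$$
Let $\mathcal N_c$ denote the space of $H^1(\Omega)$ solutions of $-\Delta u+cu=0$, with no boundary condition. Its elements are continuous in $\Omega$.

### 2.2 Quoted results

**(U) Quantitative unique continuation** [16, Theorems 1.7 and 5.1]. Let $O$ be a connected set obtained by removing a compact subset from $\Omega$. Let $G\Subset O$, let $B\Subset O$ be a ball, and let $\Gamma'$ be a smooth connected open piece of $\partial\Omega$. Suppose that $-\Delta u+cu=0$ in $O$, that $c$ is real with $\|c\|_\infty\le\Lambda$, and that $\|u\|_{H^1(O)}\le1$. Then
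$$
\|u\|_{L^2(G)}\lesssim\big(\|u\|_{H^{1/2}(\Gamma')}+\|\partial_\nu u\|_{H^{-1/2}(\Gamma')}\big)^\vartheta,
\qquad
\|u\|_{L^2(G)}\lesssim\|u\|_{L^2(B)}^\vartheta .
$$
The constants and $\vartheta\in(0,1)$ depend only on the sets and on $\Lambda$.

**(C) Completeness of products** [17, 18]. Let $d\ge3$ and $\|c\|_\infty,\|c'\|_\infty\le\Lambda$. There are $\tau_0,\omega>0$, depending on $\Omega$ and $\Lambda$, with the following property. For $\xi\in\mathbb R^d$ and $\tau\ge\max(\tau_0,|\xi|)$, some $u\in\mathcal N_c$ and $u'\in\mathcal N_{c'}$ satisfy
$$
\|uu'-e^{-i\xi\cdot x}\|_{L^1(\Omega)}\lesssim\tau^{-1},\qquad \|u\|_{H^2(\Omega)}\|u'\|_{H^2(\Omega)}\lesssim e^{\omega\tau}.
$$

**(P) Planar uniqueness** [19, 20]. If $d=2$ and $\mathcal N_c$, $\mathcal N_{c'}$ have the same Cauchy data on $\partial\Omega$, then $c=c'$.

### 2.3 The forcing map and the response

**Lemma 2.1 (Well-posedness).** For $c\in\mathcal C$, the operator $\mathcal A(c)$ has a bounded inverse $R_c$. Its norm is bounded uniformly for $\|c\|_\infty\le\Lambda$.

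*Proof.* We have $\operatorname{Re}\langle\mathcal A(c)u,\bar u\rangle\ge\|\nabla u\|_2^2-\Lambda\|u\|_2^2$, so $\mathcal A(c)$ is Fredholm of index zero. If $\mathcal A(c)u=0$, then (2.1) gives $Mu=0$. The Cauchy data on $\Gamma$ therefore vanish, and $u=0$ by (U).

For uniformity, suppose that $\|u_n\|_{H^1}=1$ and $\mathcal A(c_n)u_n\to0$. Along a subsequence, $c_n\to c$ weak-$*$, and $u_n\to u$ weakly in $H^1$ and strongly in $L^2$. Then $\mathcal A(c)u=0$, so $u=0$. The first inequality now gives $u_n\to0$ in $H^1$, a contradiction. ∎

Define the compact operators
$$
T_c=MR_c:L^2(\Omega_0)\to Y,\qquad D(c)=MR_cM':Y\to Y.
$$
Symmetry of the form gives $D(c)^t=D(c)$. It also gives
$$
T_c^*v=u_v|_{\Omega_0},\qquad u_v:=\overline{R_c}M'v\in\mathcal N_c .
$$
By (U) and injectivity of $M'$, the function $u_v$ vanishes on a ball only if $v=0$. The resolvent identity reads
$$
D(c')-D(c)=T_c\,(c-c')\,T_{c'}^t. \tag{2.2}
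$$

The next lemma is the usual reduction to full boundary data; compare [21].

**Lemma 2.2 (Uniqueness from the response).** Let $c,c'\in\mathcal C$.

(i) If $d\ge3$, $h\in L^\infty(\Omega_0)$, and $T_chT_{c'}^t=0$, then $h=0$.

(ii) If $d\ge2$ and $D(c)=D(c')$, then $c=c'$.

*Proof.* If $T_cf=0$, then $R_cf$ vanishes outside $\overline{\Omega_0}$ by (U). Hence $\int fu=0$ for all $u\in\mathcal N_c$.

Suppose that $T_chT^t_{c'}=0$. Applying this observation to $f=hT_{c'}^tg$ for every $g\in Y$ gives $T_{c'}(hu)=0$ for all $u\in\mathcal N_c$. Applying it again, with $c'$, gives $\int huu'=0$ for all $u'\in\mathcal N_{c'}$. Now (C) proves (i), and (2.2) proves (ii) for $d\ge3$.

For $d=2$, take $h=c-c'$. For each $u\in\mathcal N_c$, the function $u+R_{c'}(hu)$ belongs to $\mathcal N_{c'}$ and equals $u$ near $\partial\Omega$. Exchanging $c$ and $c'$ shows that the Cauchy data coincide, so (P) applies. ∎

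### 2.4 Sources and sessions

A *reversible covariance* is a bounded operator $C\succeq0$ on $L^2(\Omega_0)$ with $\overline C=C$. The cross-spectrum of a real stationary source is real whenever its space–time covariance is even in the time lag. This includes spatially uncorrelated sources and sources with separable space–time covariance.

**Assumption 2.3 (Separated sessions).** The data are
$$
Q_j=\Sigma+K_j,\qquad K_j=T_cC_jT_c^*,\qquad j=1,2,3,
$$
where $c\in\mathcal C$, the operator $\Sigma$ is bounded and self-adjoint on $Y$, and the $C_j$ are reversible covariances. In addition:

(i) $C_j=\mathbf 1_{E_j}C_j\mathbf 1_{E_j}$ for pairwise disjoint compact sets $E_j\subset\Omega_0$, and $\Omega\setminus(E_1\cup E_2\cup E_3)$ is connected.

(ii) For $j=1,2$, there is $\phi_j\in C_c^\infty(\Omega_0)$, equal to $1$ on some ball, such that
$$
(C_jf,f)\ge\kappa\|\phi_jf\|^2_{H^{-m}(\mathbb R^d)}\qquad(f\in L^2(\Omega_0)),
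$$
with some $\kappa>0$ and $m\ge0$.

Condition (ii) covers uncorrelated sources whose strength is bounded below on a ball. It also covers localized Matérn fields, including trace-class ones. The sets $E_j$ need not be known. The operator $\Sigma$ may contain sensor noise and any persistent background, reversible or not.

The choice $C_3=0$, $E_3=\varnothing$ is allowed. Then $Q_3=\Sigma$, so only two sessions are recorded when $\Sigma$ is known. The same holds for $\Sigma=\sigma^2I$ with $\sigma$ unknown, because $\sigma^2$ is the only number for which $Q_1-\sigma^2I$ is compact.

## 3 Exact elimination of the source covariance

For a bounded self-adjoint $H$ and a bounded $X$ on $Y$, define the Sylvester residual
$$
\rho_H(X):=X\overline H-HX-2\operatorname{Im}H
=i\big(H(I+iX)-(I+iX)\overline H\big). \tag{3.1}
$$
It is real-linear in $H$ and affine in $X$.

**Lemma 3.1 (Reciprocal identity).** The operator $U_c=I+iD(c)$ is unitary and symmetric, and $T_c=U_c\overline{T_c}$. For every reversible $C$, the operator $K=T_cCT_c^*$ satisfies $KU_c=U_c\overline K$. Equivalently, $\rho_K(D(c))=0$.

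*Proof.* By (2.1), $R_c-\overline{R_c}=iR_cM'M\overline{R_c}$. Applying $M$ gives $MR_c=U_cM\overline{R_c}$. Hence $T_c=U_c\overline{T_c}$ and $D-\overline D=iD\overline D$, where $D=D(c)$.

The latter identity gives $U_c\overline{U_c}=I$, and conjugation gives $\overline{U_c}U_c=I$. Since $U_c^t=U_c$, the operator is unitary. Finally,
$$
K=U_c\overline{T_c}\,C\,\overline{T_c}^{\,*}U_c^*=U_c\overline KU_c^*,
$$
because $\overline C=C$. ∎

Up to closure, this identity is the only constraint that reversibility places on a covariance.

**Theorem 3.2 (Profile of the covariance misfit).** Let $K\succeq0$ be any Hilbert–Schmidt operator on $Y$. For $c\in\mathcal C$ and any nonempty open $O\subset\Omega_0$,
$$
\inf_C\|K-T_cCT_c^*\|_{\rm HS}=\tfrac12\|\rho_K(D(c))\|_{\rm HS},
$$
where $C$ ranges over the reversible covariances supported in $O$.

*Proof.* The map $Jv=U_c\bar v$ is an antiunitary involution, and $JT_cf=T_c\bar f$. The map $H\mapsto JHJ=U_c\overline HU_c^*$ is therefore an orthogonal involution of the real Hilbert space of self-adjoint Hilbert–Schmidt operators. It fixes every $T_cCT_c^*$.

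The fixed point nearest to $K$ is $K_0=\frac12(K+JKJ)\succeq0$. Its distance from $K$ is
$$
\tfrac12\|KU_c-U_c\overline K\|_{\rm HS}=\tfrac12\|\rho_K(D(c))\|_{\rm HS}.
$$
It remains to approximate $K_0$. Its eigenspaces are $J$-invariant, so $K_0=\sum_l\lambda_l\,v_l\otimes v_l$ with $\lambda_l\ge0$ and $Jv_l=v_l$. The space $T_cL^2(O)$ is dense, because $u_v|_O=0$ implies $v=0$. If $T_cf_n\to v_l$, then
$$
T_c\operatorname{Re}f_n=\tfrac12(I+J)T_cf_n\to v_l.
$$
Thus finite sums $C=\sum_l\lambda_l\,g_l\otimes g_l$ with real $g_l\in L^2(O)$ give approximations to $K_0$. ∎

**Remark 3.3 (A frozen weight).** If $K$ is generated by $c_0$, then
$$
\rho_K(D(c))=\big(D(c)-D(c_0)\big)\overline K-K\big(D(c)-D(c_0)\big).
$$
The exact passive profile is therefore an active-source misfit with a frozen, data-driven weight. It can be evaluated although $D(c_0)$ was never measured.

**Remark 3.4 (Why reversibility is needed).** For any $c'\in\mathcal C$, we have $T_c=T_{c'}P$ with $P=I+(c'-c)R_c$. Replacing $C$ by $PCP^*$ thus reproduces any session in the wrong medium. Reversibility is what excludes this substitution. In a static elliptic model $P$ is real, and reversibility excludes nothing.

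## 4 What the sessions identify

### 4.1 Two lemmas

**Lemma 4.1 (Invariant subspaces).** Let $\mathcal H$ be a family of bounded self-adjoint operators with $\rho_H(D(c))=0$ for $H\in\mathcal H$. For compact $X$, put $V=(X-D(c))U_c^*$. Then
$$
\rho_H(X)=(VH-HV)\,U_c\qquad(H\in\mathcal H). \tag{4.1}
$$
If no nonzero finite-dimensional subspace is invariant under all of $\mathcal H$, then $D(c)$ is the only compact common zero of the residuals $\rho_H$.

*Proof.* Subtracting $\rho_H(D(c))=0$ gives $\rho_H(X)=VU_c\overline H-HVU_c$. Since $U_c\overline H=HU_c$, this is (4.1).

If the residuals vanish, then $V$ and $V^*$ commute with every $H$. If also $V\ne0$, the compact operator $VV^*$ has a positive eigenvalue. Its eigenspace is finite-dimensional and invariant under $\mathcal H$. ∎

**Lemma 4.2 (Splitting).** Under Assumption 2.3, let $f_j\in L^2(E_j)$ satisfy $\sum_jT_cf_j=0$. Then $T_cf_j=0$ for every $j$.

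*Proof.* Put $u=R_c\sum_jf_j$. Choose $\chi_j\in C_c^\infty(\Omega_0)$ equal to $1$ near $E_j$ and to $0$ near the other two sets. Then
$$
\mathcal A(c)(\chi_ju)=f_j-2\nabla\chi_j\cdot\nabla u-u\Delta\chi_j,\qquad M(\chi_ju)=0.
$$
Consequently, for arbitrary $f_j\in L^2(E_j)$,
$$
T_cf_j=T_c(2\nabla\chi_j\cdot\nabla u+u\Delta\chi_j). \tag{4.2}
$$
If $Mu=0$, then (U) gives $u=0$ outside $\bigcup_jE_j$, and the right side vanishes. ∎

### 4.2 Separated sessions

Write $H_{jl}=Q_j-Q_l=K_j-K_l$. These operators are data.

**Theorem 4.3 (Exact retrieval).** In model (A) or (R), under Assumption 2.3, $D(c)$ is the only compact operator $X$ satisfying
$$
X\overline{H_{j3}}-H_{j3}X=2\operatorname{Im}H_{j3},\qquad j=1,2. \tag{4.3}
$$

*Proof.* By Lemma 3.1, $D(c)$ solves (4.3). By Lemma 4.1, it suffices to show that a finite-dimensional subspace $F$ invariant under $H_{13}$ and $H_{23}$ is zero. Such a subspace is invariant under every $H_{jl}$.

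Each $H_{jl}$ with $j\neq l$ is injective. Indeed, $H_{jl}v=0$ implies $K_jv=K_lv=0$ by Lemma 4.2. One of the two indices, say $j$, lies in $\{1,2\}$. Then
$$
0=(K_jv,v)\ge\kappa\|\phi_ju_v\|^2_{H^{-m}}.
$$
So $u_v$ vanishes on a ball, and $v=0$.

Because $F$ is finite-dimensional, it follows that $H_{jl}F=F$. Each $z\in F$ therefore has representations
$$
z=H_{12}w_3=H_{23}w_1=H_{31}w_2.
$$
By Lemma 4.2, the sum of the three spaces $T_cL^2(E_j)$ is direct. The first representation shows that the third component of $z$ is zero. The other two representations do the same for the first and second components. Hence $z=0$. ∎

**Corollary 4.4 (Global identifiability).** Let $(c,C_j,\Sigma)$ satisfy Assumption 2.3. Suppose that $c'\in\mathcal C$, arbitrary reversible covariances $C_j'$, and a bounded self-adjoint $\Sigma'$ produce the same $Q_1,Q_2,Q_3$. Then $c'=c$.

Suppose further that $d\ge3$, that $C_j$ and $C_j'$ are multiplications by functions $s_j$ and $s_j'$, and that the $s_j'$ have disjoint supports. Then $s_j'=s_j$ for every $j$, and $\Sigma'=\Sigma$.

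*Proof.* By Lemma 3.1, $D(c')$ solves (4.3). Theorem 4.3 and Lemma 2.2 give $c'=c$.

For the second claim, put $h=(s_j-s_l)-(s_j'-s_l')$ with $j\ne l$. Then $T_chT_c^*=0$. Since $T_c^t=T_c^*U_c$, Lemma 2.2 gives $h=0$. Taking positive parts of $s_j-s_l=s_j'-s_l'$ gives $s_j=s_j'$. Hence $\Sigma=\Sigma'$. ∎

### 4.3 A single session

Call a centered source $q$ *white to fourth order*, with density $\mu\in L^\infty(\Omega_0)$, if
$$
\operatorname{cum}\big((q,f_1),\overline{(q,f_2)},(q,f_3),\overline{(q,f_4)}\big)=\int\mu\,\bar f_1f_2\bar f_3f_4
$$
for all $f_j\in C(\overline{\Omega_0})$. For example, centered Poisson shot noise with bounded intensity $\lambda$ and IID amplitudes $a$ has $\mu=\lambda\,\mathbb E|a|^4$.

**Theorem 4.5 (One non-Gaussian session).** In model (A) or (R), let $c\in\mathcal C$ and $y=T_cq+\varepsilon$. Suppose that $q$ is white to fourth order, with $\mu\ge0$ and $\mu>0$ almost everywhere on some ball. Suppose that $\varepsilon$ is Gaussian and independent of $q$. For $g\in Y$, define $K^g$ by
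$$
(K^gv,w)=\operatorname{cum}\big((y,w),\overline{(y,v)},(y,g),\overline{(y,g)}\big).
$$
Then $D(c)$ is the only compact common zero of the residuals $\rho_{K^g}$. In particular, two such models with equal fourth cumulants have the same coefficient.

*Proof.* The Gaussian term does not contribute to fourth cumulants, so $K^g=T_c\,\mu|u_g|^2\,T_c^*$. The multiplier is a reversible covariance, and Lemma 3.1 applies.

Let $F$ be finite-dimensional and invariant under all $K^g$. By polarization, it is invariant under $T_c\,\mu u_g\overline{u_h}\,T_c^*$ for all $g,h\in Y$. Suppose that $0\ne v\in F$. Take $h=v$ and apply this operator to $v$. This gives $K^vg\in F$ for every $g\in Y$.

However, $\mu|u_v|^2>0$ almost everywhere on some ball, so $K^v$ is injective. An injective operator on $Y$ cannot have finite-dimensional range. Thus $F=\{0\}$, and Lemmas 4.1 and 2.2 finish the proof. ∎

For circular Gaussian sources, the covariance determines the whole law of the data. One session can then fail.

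**Proposition 4.6 (One covariance is insufficient).** Consider model (A) on the unit ball, with $\Gamma=\partial\Omega$, $c_{\rm ref}=0$, $\Omega_0=\{|x|<b\}$, and $0<a<b<1$. Put
$$
s=\mathbf 1_{\{|x|<a\}}+e^{\pi d/(2\eta)}\,\mathbf 1_{\{|x|<ae^{-\pi/(2\eta)}\}}.
$$
There is $\epsilon>0$ with the following property. Let $c\in\mathcal C$ be radial, vanish for $|x|<a$, and satisfy $\|c\|_\infty\le\epsilon$. Then some bounded $s'$, supported in $\{|x|\le a\}$ and at least $1/2$ there, satisfies
$$
T_c\,s'\,T_c^*=T_0\,s\,T_0^*.
$$

The proof is in Appendix A.

## 5 Stability

This section concerns model (A) under Assumption 2.3, with $\|c\|_\infty\le\Lambda$ and $\|C_j\|\le\Lambda$. Constants and exponents may depend on the sets, on $\eta$ and $c_{\rm ref}$, and on $\phi_j,\kappa,m,\Lambda$. They do not otherwise depend on $c$ or $C_j$, and they do not depend on $\Sigma$.

### 5.1 Statement

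Write $T_{\rm ref}=T_{c_{\rm ref}}$. For $c'\in\mathcal C$ and $h=c'-c_{\rm ref}$, the resolvent identity gives
$$
D(c')=D(c_{\rm ref})-T_{\rm ref}\,(h-hR_{c'}h)\,T_{\rm ref}^t .
$$
By Lemma 2.1, we can fix $\Lambda'$ so that the convex set
$$
\mathcal D=\big\{D(c_{\rm ref})+T_{\rm ref}PT_{\rm ref}^t:\ \|P\|_{L^2(\Omega_0)\to L^2(\Omega_0)}\le\Lambda'\big\}
$$
contains $D(c')$ whenever $c'\in\mathcal C$ and $\|c'\|_\infty\le\Lambda$. Define the convex function
$$
r(X)=\max_{j=1,2}\|\rho_{H_{j3}}(X)\|.
$$

**Theorem 5.1 (Hölder stability).** Under the assumptions of this section, there is $\alpha\in(0,1)$ such that
$$
\|X-D(c)\|\lesssim r(X)^\alpha\qquad\text{for all }X\in\mathcal D.
$$

### 5.2 Quantitative splitting and approximate division

**Lemma 5.2 (Quantitative splitting and observability).** There are $\beta,\gamma\in(0,1)$ such that:

(i) If $f_j\in L^2(E_j)$ and $\|f_j\|\le1$, then $\|T_cf_j\|\lesssim\|\sum_lT_cf_l\|^\beta$ for every $j$.

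(ii) If $\|v\|\le1$ and $j\ne l$, then $\|T_c^*v\|\lesssim\|H_{jl}v\|^\gamma$.

*Proof.* For (i), put $u=R_c\sum_lf_l$ and $t=\|Mu\|$. Then $\|u\|_{H^1}\lesssim1$ and $t\lesssim1$. Fix a smooth connected patch $\Gamma'\Subset\Gamma$.

Near $\Gamma'$, the function $u$ solves the homogeneous equation with $\partial_\nu u=i\eta u$. Local elliptic regularity gives $\|u\|_{H^{3/2}(\Gamma')}\lesssim1$. Interpolation and the boundary condition give
$$
\|u\|_{H^{1/2}(\Gamma')}\lesssim t^{2/3},\qquad \|\partial_\nu u\|_{L^2(\Gamma')}\lesssim t.
$$
Apply (U) in $\Omega\setminus\bigcup_lE_l$, followed by Caccioppoli's inequality. The $H^1$ norm of $u$ near $\operatorname{supp}\nabla\chi_j$ is then $O(t^\beta)$. Equation (4.2) proves (i).

For (ii), we may assume that $j\in\{1,2\}$. Apply (i), after scaling, to $f_j=C_jT_c^*v$ and $f_l=-C_lT_c^*v$. This gives
$$
\kappa\|\phi_ju_v\|_{H^{-m}}^2\le(K_jv,v)\le\|K_jv\|\lesssim\|H_{jl}v\|^\beta .
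$$
Since $\|u_v\|_{H^1}\lesssim1$, interpolation gives $\|\phi_ju_v\|_{L^2}\lesssim\|\phi_ju_v\|_{H^{-m}}^{1/(m+1)}$. The second estimate in (U) transfers this bound from the ball on which $\phi_j=1$ to $\Omega_0$. ∎

The proof of Theorem 4.3 inverted $H_{jl}$ on an eigenspace. The next lemma replaces that step. It needs neither a spectral gap nor a bound on multiplicities.

**Lemma 5.3 (Approximate division).** Let $A,H$ be bounded self-adjoint operators, and let $0<\gamma\le1$ and $0<\delta\le1$. Suppose that
$$
\|H\|\le b,\qquad\|[A,H]\|\le b\delta,\qquad\|Av\|\le b\|Hv\|^\gamma\quad(\|v\|\le1).
$$
For each integer $N>2/\gamma$, there is an operator $W$ with
$$
\|W\|\lesssim1,\qquad\|A^N-HW\|\lesssim\delta^{1/2}.
$$
The constants depend only on $b$, $\gamma$, and $N$.

*Proof.* The hypotheses give $\|A\|\lesssim1$. Put $\tau=\delta^{1/2}$ and $L=(H^2+\tau)^{-1/N}$.

For $k\ge0$, let $P_k$ be the spectral projection of $|H|$ onto $(2^{-k-1}b,2^{-k}b]$. Then $\|AP_k\|\lesssim2^{-k\gamma}$ and $\|LP_k\|\lesssim2^{2k/N}$. The operator $A$ vanishes on $\ker H$. Therefore
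$$
\|LA\|=\|AL\|\lesssim\sum_{k\ge0}2^{-k(\gamma-2/N)}\lesssim1.
$$

Next, use the representation
$$
L=\frac{\sin(\pi/N)}{\pi}\int_0^\infty t^{-1/N}(H^2+\tau+t)^{-1}\,dt .
$$
The commutator of this resolvent with $A$ has norm at most $(\tau+t)^{-2}\|[H^2,A]\|$. Hence $\|[L,A]\|\lesssim\delta\tau^{-1-1/N}$.

The product $L^NA^N$ becomes $(LA)^N$ after at most $N^2$ interchanges of adjacent factors. Since $\|L\|\le\tau^{-1/N}$, each interchange changes the product in norm by at most
$$
\|L\|^{N-1}\|A\|^{N-1}\|[L,A]\|\lesssim\delta\tau^{-2}=1.
$$
Thus $W_0=L^NA^N=(H^2+\tau)^{-1}A^N$ has norm $O(1)$. Finally, $A^N=H(HW_0)+\tau W_0$, so we take $W=HW_0$. ∎

*Proof of Theorem 5.1.* Put $\delta=r(X)$. By Theorem 4.3 and boundedness of $\mathcal D$, we may assume that $0<\delta\le1$. Let $V=(X-D(c))U_c^*$ and $A=VV^*$.

We have $T_{\rm ref}=T_c\big(I+(c-c_{\rm ref})R_{c_{\rm ref}}\big)$. Since $X$ and $D(c)$ lie in $\mathcal D$, it follows that $V=T_cB$ for an operator $B:Y\to L^2(\Omega_0)$ with $\|B\|\lesssim1$. Lemma 5.2(ii) gives
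$$
\|Av\|\lesssim\|T_c^*v\|\lesssim\|H_{jl}v\|^\gamma\qquad(\|v\|\le1,\ j\ne l).
$$
Equation (4.1) gives $\|[A,H_{jl}]\|\lesssim\delta$. Lemma 5.3 therefore applies to $H_{12}$, $H_{23}$, and $H_{31}$, with a common $N$.

Let $\|v\|=1$ and $z=A^Nv$. There are vectors $w_j$ of norm $O(1)$ such that $H_{12}w_3$, $H_{23}w_1$, and $H_{31}w_2$ all lie within $O(\delta^{1/2})$ of $z$. Subtracting gives
$$
\begin{aligned}
K_1w_3-K_2(w_3+w_1)+K_3w_1&=O(\delta^{1/2}),\\
K_1(w_3+w_2)-K_2w_3-K_3w_2&=O(\delta^{1/2}).
\end{aligned}
$$
By Lemma 5.2(i), the first line yields $\|K_1w_3\|\lesssim\delta^{\beta/2}$, and the second yields $\|K_2w_3\|\lesssim\delta^{\beta/2}$. Hence $\|z\|\lesssim\delta^{\beta/2}$. Taking the supremum over $v$,
$$
\|X-D(c)\|^{2N}=\|A^N\|\lesssim\delta^{\beta/2}.
$$
The theorem follows with $\alpha=\beta/(4N)$. ∎

### 5.3 Consequence for the coefficient

**Corollary 5.4 (Comparison of two models).** Under the assumptions of this section, let $Q_j'$ be produced by $c'\in\mathcal C$ with $\|c'\|_\infty\le\Lambda$, arbitrary reversible covariances, and a common $\Sigma'$. If $\max_j\|Q_j-Q_j'\|\le\delta\le1/2$, then
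$$
\|D(c)-D(c')\|\lesssim\delta^\alpha .
$$
If also $d\ge3$ and $\Gamma=\partial\Omega$, then
$$
\|c-c'\|_{H^{-1}(\mathbb R^d)}\lesssim|\log\delta|^{-2/(d+2)}.
$$

*Proof.* Equation (3.1) and Lemma 3.1 for the primed model give $r(D(c'))\le4\delta$. Theorem 5.1 proves the first bound.

The second follows Alessandrini's argument [18]. Every $u\in\mathcal N_c\cap H^2(\Omega)$ equals $R_cM'g$ with $g=(\partial_\nu u-i\eta u)/\sqrt{2\eta}$. For $h=c-c'$, equation (2.2) and (C) therefore give
$$
|\hat h(\xi)|\lesssim\tau^{-1}+\delta^\alpha e^{\omega\tau}\qquad(|\xi|\le\tau,\ \tau\ge\tau_0).
$$
We may assume that $\delta$ is small. Take $\tau=\alpha|\log\delta|/(2\omega)$, so that the right side is $O(\tau^{-1})$. Splitting the Fourier integral at $|\xi|=R\le\tau$ gives $\|h\|_{H^{-1}}^2\lesssim R^d\tau^{-2}+R^{-2}$. Choose $R=\tau^{2/(d+2)}$. ∎

The logarithmic exponent is the one that the same argument gives for controlled excitations. Ignorance of the sources changes only the constant.

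## 6 Finite-replicate calibration and reconstruction

Suppose that session $j$ supplies IID self-adjoint replicates $G_{j,1},\dots,G_{j,n}$ with
$$
\mathbb E(G_{j,1}-Q_j)=0,\qquad\mathbb E\|G_{j,1}-Q_j\|_{\rm HS}^2\le\nu^2.
$$
This is the operator version of the replicate model in [1]. An example is $G=y\otimes y$ for a centered $Y$-valued record with finite fourth moment.

Let $\widehat Q_j$ be the sample mean. If $C_3=0$ and $\Sigma$ is known, take $\widehat Q_3=\Sigma$. Define
$$
\hat r(X)=\max_{j=1,2}\big\|\rho_{\widehat Q_j-\widehat Q_3}(X)\big\|.
$$
This function is convex in $X$ and involves no source parameter. All estimators below are assumed measurable.

**Theorem 6.1 (Errors relative to the truth).** Let Assumption 2.3 hold.

(i) In the setting of Section 5, let $\widehat D\in\mathcal D$ satisfy $\hat r(\widehat D)\le\inf_{\mathcal D}\hat r+\nu/\sqrt n$. Then
$$
\mathbb E\|\widehat D-D(c)\|^2\lesssim(\nu^2/n)^\alpha.
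$$

(ii) In model (A) or (R), let $d\ge3$. Let $\mathcal C_h\ni c$ be a compact subset of a finite-dimensional affine subspace of $\mathcal C$. If $\hat c$ minimizes $\hat r(D(\cdot))$ over $\mathcal C_h$, then
$$
\mathbb E\|\hat c-c\|_\infty^2\le L\,\nu^2/n,
$$
where $L$ depends on the true model and on $\mathcal C_h$.

*Proof.* Put $e=\sum_j\|\widehat Q_j-Q_j\|$, so that $\mathbb Ee^2\le9\nu^2/n$. By (3.1),
$$
|\hat r(X)-r(X)|\le2\|I+iX\|\,e.
$$
Since $r(D(c))=0$, approximate minimality gives $r(\widehat D)\lesssim e+\nu/\sqrt n$. Theorem 5.1 and Jensen's inequality prove (i).

For (ii), the same comparison gives $r(D(\hat c))\le4e$. It suffices to show that $\|c'-c\|_\infty\le L_0\,r(D(c'))$ on $\mathcal C_h$ for some $L_0$.

If not, there are $c_k\ne c$ in $\mathcal C_h$ with $r(D(c_k))/\|c-c_k\|_\infty\to0$. Along a subsequence,
$$
c_k\to c_*,\qquad (c-c_k)/\|c-c_k\|_\infty\to h\ne0
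$$
in $L^\infty$. By (2.2), the compact operator $T_chT_{c_*}^t$ solves the homogeneous version of (4.3). It vanishes by Theorem 4.3. Lemma 2.2 then gives $h=0$, a contradiction. ∎

The reconstruction bound in [1] measures distance from an oracle estimator and assumes strong convexity. Part (ii) measures distance from the true coefficient and makes no convexity assumption, although it concerns a global minimizer.

## 7 Limitations and open questions

**Absorption and flow.** Lemma 3.1 requires a reciprocal medium in which all energy loss occurs through the observed surface. Interior attenuation and background flows are not covered.

**Number and position of sessions.** Separation is a sufficient condition, and we have not classified the overlapping sources for which (4.3) is uniquely solvable. Proposition 4.6 concerns model (A). We do not decide whether one covariance of an uncorrelated buried source can fail in model (R). Nor do we decide whether two active sessions suffice for an unrestricted $\Sigma$.

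**Stability and computation.** Theorem 5.1 is proved only for model (A). Its exponent comes from unique continuation and may be very small. The estimator of $D(c)$ solves a convex problem, but passing from $D(c)$ to $c$ remains nonlinear. The data space is a continuum of sensors, and no numerical performance is claimed.

## 8 Conclusion

In a lossless wave problem, the forcing covariance and the controlled response are linked by a linear equation that holds for every reversible source. Separated, nondegenerate sessions make this equation uniquely solvable, even when the sources are buried and correlated. In the absorbing-boundary model, the solution is Hölder stable under a priori bounds. Under these hypotheses, passive recordings supply the same response operator as a controlled calibration experiment.

## Appendix A. Proof of Proposition 4.6

**Diagonalization.** For $\ell\ge0$, let $r^\ell m_\ell(r)$ be the radial factor of the regular solution of degree $\ell$, normalized by $m_\ell=1$ on $(0,a)$. For bounded $f$ on $(0,a)$, extended by zero, put
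$$
\mathcal Mf(\ell)=\int_0^af(r)\,r^{2\ell+d-1}\,dr.
$$
The function $u_v$ satisfies $\partial_\nu u_v+i\eta u_v=\sqrt{2\eta}\,v$. It follows that $T_cfT_c^*$ acts on spherical harmonics of degree $\ell$ as multiplication by
$$
\frac{2\eta\,\mathcal Mf(\ell)}{F_c(\ell)},\qquad
F_c(\ell)=\big(\ell m_\ell(1)+m_\ell'(1)\big)^2+\eta^2m_\ell(1)^2 .
$$
In particular, $F_0(\ell)=\ell^2+\eta^2$. We must find $s'$ with $\mathcal Ms'=(F_c/F_0)\,\mathcal Ms$.

**Moment representation.** The radial equation is equivalent to
$$
m_\ell'(r)=\int_a^r(t/r)^{2\ell+d-1}c(t)m_\ell(t)\,dt,\qquad m_\ell(a)=1.
$$
Solve it by iteration. The $k$th term of $m_\ell(r)$ is an integral over
$$
a\le t_k\le r_k\le\dots\le t_1\le r_1\le r.
$$
Its integrand is $x^{2\ell}$ times a real factor that is independent of $\ell$ and bounded by $\epsilon^k$. Here $x=\prod_jt_j/r_j\in[a/r,1]$.

For $\epsilon\le1/2$, summing these terms gives real measures $\mu_0,\mu_1$ on $[a,1]$, independent of $\ell$, such that
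$$
m_\ell(1)=\int x^{2\ell}\,d\mu_0,\qquad m_\ell'(1)=\int x^{2\ell}\,d\mu_1,\qquad
\|\mu_0-\delta_1\|_{\rm TV}+\|\mu_1\|_{\rm TV}\le4\epsilon .
$$
Define operators on $L^\infty(0,a)$ by
$$
B_jf(r)=\int f(r/x)\,x^{-d}\,d\mu_j(x),\qquad j=0,1.
$$
They multiply $\mathcal Mf(\ell)$ by $m_\ell(1)$ and $m_\ell'(1)$, respectively. They also satisfy $\|B_0-I\|+\|B_1\|\le4a^{-d}\epsilon$.

**Division by $F_0$.** Put $z=d+2i\eta$. The choice of $s$ gives
$$
\int_0^as(t)t^{z-1}\,dt=\frac{a^z}{z}\big(1+e^{-i\pi}\big)=0.
$$
Consequently the function
$$
g(r)=-2r^{-z}\int_0^rs(t)t^{z-1}\,dt
$$
is bounded and satisfies $g(a)=0$. It solves $rg'=-zg-2s$. Integration by parts gives $(\ell-i\eta)\,\mathcal Mg=\mathcal Ms$ for every $\ell\ge0$.

The bounded real functions $g_1=\operatorname{Re}g$ and $g_0=\eta^{-1}\operatorname{Im}g$ therefore satisfy
$$
\mathcal Mg_1=\frac{\ell\,\mathcal Ms}{F_0},\qquad\mathcal Mg_0=\frac{\mathcal Ms}{F_0}.
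$$

**The competing source.** Set
$$
s'=B_0^2s+2B_0B_1g_1+B_1^2g_0 .
$$
Since
$$
F_c=F_0\,m_\ell(1)^2+2\ell\,m_\ell(1)m_\ell'(1)+m_\ell'(1)^2,
$$
we obtain $\mathcal Ms'=(F_c/F_0)\,\mathcal Ms$. Moreover, $\|s'-s\|_{L^\infty(0,a)}=O(\epsilon)$ and $s\ge1$ on $(0,a)$. Hence $s'\ge1/2$ there when $\epsilon$ is small. ∎
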